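\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\prob}[1]{\mathsf{Pr}\left(#1\right)}

\title{Stuffing a Large Parliament:\\ A Central Limit Theorem for Nondegenerate Allocation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zero-sum games in which two players spread hard budgets over $J$ battlefields, the battlefields return independent bounded scores, and the first player wins if the total exceeds a quota $M$. Let $U$ be the value of the usual relaxation, whose payoff is the expected total. Suppose that costs and shadow prices are bounded, that an explicit variance $\sigma^2$ is of order $J$, and that the relaxed value has no kink under certain small perturbations. We prove that the value of the game is then $\Phi((U-M)/\sigma)$ up to a vanishing error. Each player attains it by acting with a normally distributed random aversion to risk.

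We apply the method to the Parliamentary Ballot Stuffing Game left open by Shah, Nair, Manjunath and Mandayam, assuming independent margins, comparable weights, uniformly smooth data and budgets proportional to $J$. For every quota $M\ge U$, a concave program gives the value to within $O(J^{-1/6}\log J)$, with no nondegeneracy assumption. Under a further concavity or no-ties condition, the formula $\Phi((U-M)/\sigma)$ holds asymptotically for all quotas and yields a square-root rule for the number of inspectors. An example shows that a stuffer who plays the relaxed equilibrium can forfeit most of its chance of winning.
\end{abstract}

\section{Introduction}

Resource allocation games are best understood when payoffs add up over battlefields. Only the marginals of a mixed strategy then matter, and equilibria can often be described or computed \cite{Roberson,Ahmadinejad}. An election, however, pays for a majority. The probability of a majority depends on the joint law of all the battlefields, and a player can change it without changing the expected number of seats.

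Our motivating scenario is the Ballot Stuffing Game of Shah, Nair, Manjunath and Mandayam \cite{Shah}. A party $P_1$ buys fraudulent votes at $J$ polling stations. At the same time the Election Commission $P_A$ sends inspectors to $K$ stations, where they cancel the fraud. Shah et al.\ solve the game whose payoff is the expected number of surviving votes. For a parliament, they replace the probability of a majority by the expected number of seats, and approximate the probability of carrying a seat by a concave function. The game for the probability of winning is the first problem that they leave open.

We solve this game asymptotically, apart from one degenerate regime, through a general theorem. Our results are as follows.
\begin{enumerate}
\item For allocation games with independent bounded scores, bounded costs and prices, and variance $\sigma^2$ of order $J$, we bound the distance between the value and $\Phi((U-M)/\sigma)$ (Theorem~\ref{thm:clt}). The bound tends to zero if the relaxed game is nondegenerate. Battlefields may all be different, and no convexity is needed.
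\item In the Parliamentary model, under the independence, smoothness and scaling conditions of Assumption~\ref{as:smooth}, we find the value and strategies for both players to within $O(J^{-1/6}\log J)$ for all $M\ge U$ (Theorem~\ref{thm:parl}). For large $J$, this covers every instance in which the Commission can hold the stuffer's winning probability to a given constant below $1/2$.
\item Under a further concavity or no-ties condition, we find the asymptotic value for all $M$ (Theorem~\ref{thm:all}). In a close election, this determines the number of inspectors needed for a given risk to within $o(\sqrt J)$ (Corollary~\ref{cor:sqrt}).
\end{enumerate}

The obstacle is that a relaxed equilibrium leaves the opponent indifferent among many replies, which have the same mean but different variances. The opponent picks the variance that suits it, so applying the central limit theorem to the relaxed equilibrium does not solve the game. We show that a normally distributed price on variance, with the right mean and spread, makes the winning probability independent of this choice. To our knowledge this device is new.

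The difference between maximizing seats and maximizing the chance of a majority is an old question in the theory of campaigns \cite{Lindbeck,Snyder}. Str\"omberg \cite{Stromberg} uses a normal approximation and observes that a trailing candidate gains from variance. Kuang, Lu and Zhu \cite{Kuang} obtain an exact equilibrium for equally weighted battles with concave odds, and show that pure equilibria can fail to exist with weights. These works study pure equilibria, whereas inspection requires randomization. Behnezhad et al.\ \cite{Behnezhad18,Behnezhad19} maximize the probability of reaching a target in Blotto and auditing games, with approximation algorithms that relax the target or limit the support. The closest limit theorem that we know is the dispersion formula of Kosut and Kliewer \cite{Kosut} for coding against a jammer over identical channel uses. Their dispersion is the same kind of quantity as our $\sigma^2$, and goes back to Hoeffding \cite{Hoeffding}. Their strategies are built from random permutations of a fixed composition, and do not use a random price on variance.

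\section{Model and Notation}

Station $j\in\{1,\dots,J\}$ has weight $w_j\le1$ and a random honest margin $X_j$ in favor of $P_1$. The stuffer chooses $z\in\mathbb R_+^J$ with $\sum_jg_j(z_j)\le G$. The Commission chooses $y\in\{0,1\}^J$ with $\sum_jy_j=K$. The stuffer wins if
\[
\sum_jS_j>M,\qquad S_j:=w_j\mathbf 1\{X_j+(1-y_j)z_j>0\}.
\]
The Parliamentary model of \cite{Shah} has $M=\frac12\sum_jw_j$. An extra inspector never helps $P_1$, so we may equally require $\sum_jy_j\le K$. With independent margins, this is a special case of the following game.

\begin{definition}
In a \emph{threshold allocation game}, $P_1$ and $P_A$ simultaneously choose actions $z_j$ and $y_j$ on each of $J$ battlefields. Actions have nonnegative costs, and the choices must satisfy
\[
g(z):=\sum_jg_j(z_j)\le G,\qquad h(y):=\sum_jh_j(y_j)\le K.
\]
Given the actions, the battlefields return independent scores $S_j\in[0,1]$, where the law of $S_j$ depends on $j$, $z_j$ and $y_j$. Player $P_1$ maximizes $\prob{\sum_jS_j>M}$ and $P_A$ minimizes it.
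\end{definition}

Action sets are arbitrary measurable spaces. We write $\underline V(M)\le\overline V(M)$ for the lower and upper values in mixed strategies. An estimate for $V(M)$ is asserted for both. The standard normal distribution function is $\Phi$. The letters $c$ and $C$ denote positive constants that depend only on the uniform bounds assumed, and may change from line to line.

\subsection{The relaxed game}

A \emph{plan} $\alpha=(\alpha_j)$ of $P_1$, or $\beta=(\beta_j)$ of $P_A$, consists of one distribution over actions for each battlefield. Functions of actions are extended to plans by taking expectations. Plans are \emph{feasible} if $g(\alpha)\le G$ and $h(\beta)\le K$. The \emph{relaxed game} is played with feasible plans and has payoff $m(\alpha,\beta):=\sum_j\E S_j$.

A \emph{priced equilibrium} consists of feasible plans $\alpha^*,\beta^*$ and prices $\lambda,\ell\ge0$ such that
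\[
\lambda(G-g(\alpha^*))=\ell(K-h(\beta^*))=0
\]
and each $(\alpha_j^*,\beta_j^*)$ is a saddle point for the expectation of
\[
\hat S_j:=S_j-\lambda g_j(z_j)+\ell h_j(y_j).
\]
Then $(\alpha^*,\beta^*)$ is a saddle point of the relaxed game. With $z_j\sim\alpha_j^*$ and $y_j\sim\beta_j^*$ independent, define
\[
U:=m(\alpha^*,\beta^*),\qquad \sigma^2:=\sum_j\Var(\hat S_j).
\]
Let $\psi(z)$ be the sum $\sum_j\Var(\hat S_j)$ when $z$ is fixed and $y_j\sim\beta_j^*$. Let $\chi(y)$ be the same sum when $y$ is fixed and $z_j\sim\alpha_j^*$. In equilibrium, $\E[\hat S_j\mid z_j]$ and $\E[\hat S_j\mid y_j]$ are almost surely constant. Hence $\psi(\alpha^*)=\chi(\beta^*)=\sigma^2$.

\section{Threshold Allocation Games}

\subsection{A guarantee for one player}

We first explain the idea. Let $U-M=t\sigma$. Against a reply $y$, the fluctuation of the score has variance $\chi=\chi(y)$, which $P_A$ controls. Suppose that $P_1$ can shift its plan slightly so that the mean becomes at least $U+\gamma(\chi-\sigma^2)$ against every reply. Thus $\gamma$ is a price on variance. Let $P_1$ choose
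\[
\gamma=\frac{t+\xi}{2\sigma},\qquad \xi\sim\mathcal N(0,1).
\]
Put $\omega:=(\chi+\sigma^2)/(2\sigma)$. The resulting lower bound on the lead over the quota has mean and variance
\begin{equation}\label{eq:square}
t\sigma+\frac{t(\chi-\sigma^2)}{2\sigma}=t\omega,
\qquad
\chi+\frac{(\chi-\sigma^2)^2}{4\sigma^2}=\omega^2 .
\end{equation}
The mean is $t$ standard deviations, whatever $\chi$ is.

We must produce the shift and also respect the hard budget. Both are done by redrawing a few battlefields from four auxiliary plans. For $\rho\in(0,1]$, let
\[
(\gamma_i,k_i)_{i=1}^4:=(\rho,0),\ (-\rho,0),\ (0,\rho J),\ (0,-\rho J).
\]

\begin{theorem}[\textbf{Equalizing Strategy}]\label{thm:eq}
Let $B\ge1$, and suppose that each cost $g_j$ takes values in $[0,B]$. Let $\lambda\in[0,B]$, $\sigma\ge\sqrt{J/B}$, $\rho\in(0,1]$, $\varepsilon\ge0$ and $u\in\mathbb R$ be any numbers. Let $\alpha^0$ be a feasible plan, and let $\chi^0(y):=\sum_j\Var(S_j-\lambda g_j(z_j))$ with $y$ fixed and $z_j\sim\alpha^0_j$. Suppose that there are plans $\alpha^1,\dots,\alpha^4$ with $g(\alpha^i)\le G+k_i$ such that, for all $y$ in a set $\mathcal Y$ of replies,
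\begin{equation}\label{eq:aux}
m(\alpha^0,y)\ge u,\qquad
m(\alpha^i,y)\ge u+\gamma_i(\chi^0(y)-\sigma^2)+\lambda k_i-\varepsilon\rho J .
\end{equation}
If $\eta:=\varepsilon+(\rho^2J)^{-1/4}<1/2$, then for every $M$ player $P_1$ has a mixed strategy that wins against every $y\in\mathcal Y$ with probability at least
\[
\Phi\Big(\frac{u-M}{\sigma}\Big)-C\eta\log\frac1\eta .
\]
The constant $C$ depends only on $B$.
\end{theorem}

\begin{algorithm}[ht]
\caption{The equalizing strategy}\label{alg}
\textbf{Input:} plans $\alpha^0,\dots,\alpha^4$ and numbers $t,\sigma,\rho,b$
\begin{algorithmic}[1]
\STATE Draw $z_j^0\sim\alpha_j^0$ for all $j$ and $\xi\sim\mathcal N(0,1)$, independently.
\STATE Set $\Delta\gets g(z^0)-g(\alpha^0)$, \ $\gamma\gets(t+\xi)/(2\sigma)$, \ $k\gets-\Delta-b$.
\STATE Set $(s_1,s_2,s_3,s_4)\gets\big(\gamma_+/\rho,\ \gamma_-/\rho,\ k_+/(\rho J),\ k_-/(\rho J)\big)$ and $s\gets\sum_is_i$.
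\STATE Independently for each $j$, replace $z_j^0$ by a fresh draw from $\alpha_j^i$ with probability $s_i$, and keep it with probability $1-s$.
\STATE Play the result. If $s>1$ or the result exceeds the budget, play a fixed feasible allocation instead.
\end{algorithmic}
\end{algorithm}

The strategy is Algorithm~\ref{alg}, where subscripts $\pm$ denote positive and negative parts. Note that $\sum_is_i\gamma_i=\gamma$ and $\sum_is_ik_i=k$.

To analyze it against a fixed reply, we draw scores for the actions $z^0$ as well, and keep each score unless its action is replaced. The player never sees these scores, so the final scores have the correct law. We call everything drawn before Step 4 the \emph{first stage}.

\begin{lemma}\label{lem:redraw}
Let $T$ be the total cost or the total score after Step 4. Let $T^0$ be its first-stage value, and $T(\alpha^i)$ its expectation under $\alpha^i$. Suppose that the $s_i\ge0$ are determined by the first stage, that $s\le1$, and that $L\ge1$. Given the first stage, with probability at least $1-2e^{-L^2}$,
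\[
\Big|T-(1-s)T^0-\sum_is_iT(\alpha^i)\Big|\le2B\big(L\sqrt{sJ}+L^2\big).
\]
\end{lemma}

Proofs of all lemmas and corollaries are in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
Put $\delta=(\rho^2J)^{-1/4}$ and $L=\sqrt{2\log(1/\eta)}\ge1$. Then $\delta\sqrt J\ge1$ and $\Phi(-L)\le\eta$. We may assume that $\eta L^2$ is below a small constant depending on $B$, since otherwise the claim is empty. Let $t=\min\{L,(u-M)/\sigma\}$. The claim is also empty if $t<-L$, so assume $|t|\le L$. Run Algorithm~\ref{alg} with
\[
b=9B^2L^2\delta\sqrt J\le\sqrt J .
\]

Fix $y\in\mathcal Y$ and write $\chi=\chi^0(y)$. Let $N$ be the first-stage total score minus $m(\alpha^0,y)$. By Hoeffding's inequality, outside an event of probability $O(\eta)$ we have $|\xi|\le L$, $|N|\le L\sqrt J$ and $|\Delta|\le BL\sqrt J$. These bounds give $s\le3BL\delta^2\le1$. Outside a further event of probability $O(\eta)$, Lemma~\ref{lem:redraw} holds for both cost and score, with error at most $6B^2L^2\delta\sqrt J$. We work outside these events.

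\emph{The budget is respected.} The cost after Step 4 is at most
\[
(1-s)(G+\Delta)+sG+k+6B^2L^2\delta\sqrt J=G-s\Delta-b+6B^2L^2\delta\sqrt J .
\]
This is at most $G$, because $s|\Delta|\le3B^2L^2\delta^2\sqrt J$.

\emph{The lead is $t$ standard deviations.} By \eqref{eq:aux}, the total score is at least
\[
u+(1-s)N+\gamma(\chi-\sigma^2)+\lambda k-s\varepsilon\rho J-6B^2L^2\delta\sqrt J .
\]
Each of $s|N|$, $\lambda b$ and $s\varepsilon\rho J$ is $O(L^2\eta\sqrt J)$. Since $u-M\ge t\sigma$, the first identity in \eqref{eq:square} gives
\[
\sum_jS_j-M\ge t\omega+W-CL^2\eta\sqrt J,\qquad
W:=N-\lambda\Delta+\xi\,\frac{\chi-\sigma^2}{2\sigma}.
\]

On the whole probability space, $N-\lambda\Delta$ is a sum of $J$ independent, bounded, centered variables. It has variance $\chi$ and is independent of $\xi$. By the second identity in \eqref{eq:square}, $W$ has variance $\omega^2$. Moreover $\omega\ge\sigma/2\ge c\sqrt J$.

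The Berry--Esseen theorem bounds the difference between the distribution function of $W/\omega$ and $\Phi$ by the sum of the third absolute moments divided by $\omega^3$. The normal summand can be split into arbitrarily small independent pieces, so it contributes nothing. The difference is therefore $O(J^{-1/2})=O(\eta)$. It follows that $P_1$ wins with probability at least $\Phi(t)-CL^2\eta$. Finally, $\Phi(t)\ge\Phi((u-M)/\sigma)-\eta$.
\end{proof}

\subsection{The value of the game}

The auxiliary plans come from relaxed games in which a budget is changed or variance is priced. Given a priced equilibrium, define
\begin{align*}
U^-(\gamma,k)&:=\sup_{g(\alpha)\le G+k}\ \inf_{h(\beta)\le K}\big[m(\alpha,\beta)-\gamma(\chi(\beta)-\sigma^2)\big]-\lambda k,\\
U^+(\gamma,k)&:=\inf_{h(\beta)\le K+k}\ \sup_{g(\alpha)\le G}\big[m(\alpha,\beta)+\gamma(\psi(\alpha)-\sigma^2)\big]+\ell k .
\end{align*}
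Substituting $\beta^*$ in the first and $\alpha^*$ in the second shows that $U^-\le U\le U^+$, with equality at the origin. The size of the kink at the origin is measured by
\[
\varepsilon^\pm(\rho):=\max_{1\le i\le4}\frac{|U^\pm(\gamma_i,k_i)-U|}{\rho J}.
\]

\begin{theorem}[\textbf{Gaussian Value}]\label{thm:clt}
Consider a threshold allocation game in which every action costs at most $B\ge1$. Suppose that it has a priced equilibrium with $\lambda,\ell\le B$ and $\sigma^2\ge J/B$. Let $\rho\in(0,1]$, and suppose that $\eta:=\varepsilon^-(\rho)+\varepsilon^+(\rho)+(\rho^2J)^{-1/4}<1/2$. Then
\[
\sup_M\Big|V(M)-\Phi\Big(\frac{U-M}{\sigma}\Big)\Big|\le C\eta\log\frac1\eta ,
\]
where $C$ depends only on $B$. Each player guarantees this estimate with Algorithm~\ref{alg}.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:eq} with $\alpha^0=\alpha^*$, $u=U$, and $\varepsilon$ slightly larger than $\varepsilon^-(\rho)+\varepsilon^+(\rho)$. Here $\chi^0=\chi$, and nearly optimal plans for $U^-(\gamma_i,k_i)$ satisfy \eqref{eq:aux}. This bounds $\underline V$ from below.

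Now exchange the players, and replace $S_j$ by $1-S_j$ and $M$ by $J-M$. This replaces $\hat S_j$, $U$ and $U^-$ by $1-\hat S_j$, $J-U$ and $J-U^+$. The same argument shows that $P_A$ can force $\sum_jS_j<M$ with probability at least $\Phi((M-U)/\sigma)-C\eta\log(1/\eta)$.
\end{proof}

We call a sequence of games \emph{nondegenerate} if $\rho$ can be chosen so that $\eta\to0$. Some such condition is necessary. Suppose that $P_A$ has no choices, and that $P_1$ has two free actions with equal means and different positive variances. Then there are priced equilibria with different $\sigma$, and the formula cannot hold for all of them.

With finite action sets, each player obtains its five plans from five linear programs. For replicated finite games, uniqueness is enough for nondegeneracy.

\begin{corollary}\label{cor:rep}
Fix a game with finite action sets, in which each budget exceeds the least possible spending. Suppose that it has a unique priced equilibrium, with value $U_1$ and variance $\sigma_1^2>0$. Take $n$ copies of each battlefield and multiply both budgets by $n$. Then, uniformly in $M$,
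\[
V(M)=\Phi\Big(\frac{nU_1-M}{\sigma_1\sqrt n}\Big)+O(n^{-1/4}\log n).
\]
\end{corollary}

With zero costs, this applies to $n$ simultaneous plays of any matrix game that has a unique equilibrium whose realized payoff is not constant.

\section{Parliamentary Model}

We return to ballot stuffing. Let $f_j(z):=\prob{X_j+z>0}$, and let $r_j(z):=w_j(f_j(z)-f_j(0))$ be the expected gain from stuffing an uninspected station. We make the following assumption throughout this section, and take $J$ sufficiently large.

\begin{assumption}[Uniform Smoothness]\label{as:smooth}
The margins are independent, and the following hold uniformly in $j$ and $J$.
\begin{enumerate}
\item $w_j\in[1/B,1]$, $f_j(0)\ge1/B$, $G/J\in[1/B,B]$ and $K/J\in[1/B,1-1/B]$.
\item $g_j$ is convex and increasing, $g_j(0)=0$, and $g_j(z)$ is bounded away from zero for each fixed $z>0$.
\item $f_j$ and $g_j$ are twice continuously differentiable on $[0,\infty)$. On each bounded interval their first two derivatives are bounded, and $f_j'$ is bounded away from zero.
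\end{enumerate}
\end{assumption}

Each station may measure votes in its own unit, such as the standard deviation of $X_j$. We do not assume that $f_j$ is concave. For a Gaussian margin with negative mean, it is not.

\subsection{The relaxed equilibrium}

A plan of $P_A$ is a vector $p\in[0,1]^J$ of inspection probabilities. Let $\mathcal P$ be the set of such vectors with sum $K$. With $m_0:=\sum_jw_jf_j(0)$, we have
\[
m(\alpha,p)=m_0+\sum_j(1-p_j)r_j(\alpha_j).
\]
The guaranteed mean $u(\alpha):=\min_{p\in\mathcal P}m(\alpha,p)$ is $m_0$ plus the sum of the $J-K$ smallest gains $r_j(\alpha_j)$. Maximizing $u$ is the problem (Leader-Opt) of \cite{Shah}, with the convex envelopes of $g_j\circ r_j^{-1}$ as costs. The structure in the next lemma is theirs, and $1/\lambda$ is their structure slope. We add uniform bounds.

\begin{lemma}\label{lem:structure}
A priced equilibrium $(\alpha^*,p^*,\lambda,\ell)$ exists. In any such equilibrium:
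\begin{enumerate}
\item both budgets are tight, and $\alpha_j^*$ is supported on the maximizers of $(1-p_j^*)r_j-\lambda g_j$;
\item $r_j(\alpha_j^*)\le\ell$, with equality if $p_j^*>0$;
\item $c\le\lambda\le C$, $c\le\ell\le1$, $p_j^*\le1-c$, and $\alpha_j^*$ is supported in $[0,C]$.
\end{enumerate}
\end{lemma}

Fix such an equilibrium. Let $R_j(z)\ge0$ be the amount by which $(1-p_j^*)r_j(z)-\lambda g_j(z)$ falls short of its maximum, and let $R(\alpha):=\sum_jR_j(\alpha_j)$. For a feasible plan $\alpha$, let $\ell_\alpha$ be its $K$-th largest gain. Then
\begin{align}
U-m(\alpha,p^*)&=R(\alpha)+\lambda(G-g(\alpha)),\label{eq:gap1}\\
m(\alpha,p^*)-u(\alpha)&=\sum_j\big[(1-p_j^*)(r_j(\alpha_j)-\ell_\alpha)_++p_j^*(r_j(\alpha_j)-\ell_\alpha)_-\big].\label{eq:gap2}
\end{align}
The first identity follows from the definition of $R$. The left side of the second equals $\sum_j(y_j-p_j^*)(r_j(\alpha_j)-\ell_\alpha)$, where $y$ marks the $K$ largest gains. All terms on the right sides are nonnegative, and together they add up to $U-u(\alpha)$.

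Smoothness lets $P_1$ put a price on any linear function of the inspection probabilities, at a second-order loss.

\begin{lemma}\label{lem:steer}
Let $a_1,\dots,a_J$ be bounded by a constant, and let $\rho>0$ be below a sufficiently small constant. For $|\gamma|\le\rho$ and $|k|\le\rho J$ there is a plan $\alpha$, supported in $[0,C]$, with $g(\alpha)\le G+k$ and
\[
m(\alpha,p)\ge U+\gamma\sum_ja_j(p_j-p_j^*)+\lambda k-C\rho^2J\qquad\text{for all }p\in\mathcal P .
\]
Consequently, if $p\in\mathcal P$ satisfies $m(\alpha,p)\le U+E$ for all feasible $\alpha$, then
\begin{equation}\label{eq:pstable}
\|p-p^*\|_1\le EJ^{1/4}+CJ^{3/4}.
\end{equation}
\end{lemma}

This supplies the auxiliary plans for Theorem~\ref{thm:eq}. Let $\alpha^0$ be any feasible plan supported in $[0,C]$, and define $\chi^0$ as in that theorem. Then $\chi^0(y)=\chi^0(p^*)+\sum_ja_j(y_j-p_j^*)$ with bounded $a_j$. Since $f_j'\ge c$ on $[0,1]$, we have $f_j(0)\le1-c$. Therefore
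\[
\chi^0(p^*)\ge\sum_jp_j^*w_j^2f_j(0)(1-f_j(0))\ge cJ .
\]
Restrict $P_1$ to a bounded interval of actions. Apply Theorem~\ref{thm:eq} with $u=u(\alpha^0)\le U$, variance $\chi^0(p^*)$, $\rho=J^{-1/6}$ and $\varepsilon=C\rho$. For every $M$ we obtain
\begin{equation}\label{eq:lower}
\underline V(M)\ge\Phi\Big(\frac{u(\alpha^0)-M}{\sqrt{\chi^0(p^*)}}\Big)-O(J^{-1/6}\log J).
\end{equation}

\subsection{The value when the Commission is the favorite}

If station $j$ is stuffed by $z$ and inspected with probability $p$, then $S_j+xy_j$ has variance
\[
\nu_j(z,p,x):=w_j^2\big[p\,f_j(0)(1-f_j(0))+(1-p)f_j(z)(1-f_j(z))\big]+p(1-p)(r_j(z)-x)^2 .
\]
Define
\[
\psi_x(z):=\sum_j\nu_j(z_j,p_j^*,x),\qquad v(\alpha):=\min_{x\in[0,1]}\psi_x(\alpha).
\]
Then $\psi=\psi_\ell$ and $\sigma^2=\psi_\ell(\alpha^*)$. There is a constant $c_0>0$ with $c_0J\le\psi_x\le J$ for all $x\in[0,1]$. For $t\ge0$, let
\begin{equation}\label{eq:Q}
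Q(t):=\max_{g(\alpha)\le G}\ \Big[u(\alpha)+t\sqrt{v(\alpha)}\Big].
\end{equation}
The objective is concave. The program involves only three numbers for each station, namely the expectations of $g_j$, $r_j$ and $r_j^2$. The function $Q$ increases continuously and strictly from $Q(0)=U$ to infinity.

\begin{theorem}[\textbf{Value of the Parliamentary Game}]\label{thm:parl}
Under Assumption~\ref{as:smooth}, let $M\ge U$ and let $t\ge0$ solve $Q(t)=M$. Then, uniformly in $M$,
\[
V(M)=\Phi(-t)+O(J^{-1/6}\log J).
\]
For $M<U$ we have $V(M)\ge1/2-O(J^{-1/6}\log J)$.
\end{theorem}

Thus the true objective adds a multiple of a standard deviation to the program of \cite{Shah}. The relaxed equilibrium need not be unique.

\begin{proof}
The last assertion is \eqref{eq:lower} with $\alpha^0=\alpha^*$. For the first, let $L=\sqrt{\log J}$. Since $V$ is nonincreasing in $M$ and $\Phi(-L)\le J^{-1/2}$, we may assume $t\le L$. Consider
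\[
H(\alpha;p,x,\zeta):=m(\alpha,p)+\frac t2\Big(\frac{\psi_x(\alpha)}{\zeta}+\zeta\Big),
\qquad p\in\mathcal P,\quad x\in[0,1],\quad \zeta\in[\sqrt{c_0J},\sqrt J].
\]
This function is affine and continuous in $\alpha$ on the weakly compact convex set of feasible plans. It is continuous and jointly convex in $(p,x,\zeta)$, and its minimum over these variables is the objective of \eqref{eq:Q}. By the minimax theorem \cite{Sion}, it has a saddle point $(\alpha^0;p,x,\zeta)$ with value $M$. Hence
\begin{equation}\label{eq:saddle}
u(\alpha^0)+t\sqrt{v(\alpha^0)}=M,\qquad
m(\alpha,p)+t\sqrt{\psi_x(\alpha)}\le M\quad\text{for all feasible }\alpha .
\end{equation}
In particular $U-u(\alpha^0)\le L\sqrt J$ and $M\le U+L\sqrt J$.

\emph{The stuffer's strategy.} Subject to the budget, $\alpha^0$ maximizes $\sum_jF_j(\alpha_j)$, where
\[
F_j(z)=(1-p_j)r_j(z)+\frac t{2\zeta}\,\nu_j(z,p_j^*,x).
\]
We have $|\partial_z\nu_j|\le2r_j'$ and $t/\zeta\to0$. At least $J/(2B)$ stations have $1-p_j\ge1/(2B)$. So Claim~\ref{claim} in the Appendix shows that $\alpha^0$ is supported in $[0,C]$, and \eqref{eq:lower} applies.

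Let $z_j\sim\alpha_j^0$, and let $y_j$ be an independent Bernoulli variable with mean $p_j^*$. Compute the variance of $S_j-\lambda g_j(z_j)+x'y_j$ by conditioning once on $z_j$ and once on $y_j$. Summing over $j$ gives, for every $x'$,
\[
\psi_{x'}(\alpha^0)+\sum_j\Var(R_j(z_j))=\chi^0(p^*)+\sum_jp_j^*(1-p_j^*)(r_j(\alpha_j^0)-x')^2 .
\]
Since $0\le R_j\le C$ on the support, \eqref{eq:gap1} bounds the sum on the left by $CL\sqrt J$. The sum on the right is nonnegative, and \eqref{eq:gap2} bounds it by $L\sqrt J$ when $x'=\ell_{\alpha^0}$. Thus $\chi^0(p^*)=v(\alpha^0)+O(L\sqrt J)$. By \eqref{eq:saddle}, the argument of $\Phi$ in \eqref{eq:lower} is $-t+O(L^2/\sqrt J)$. This proves the lower bound.

\emph{The Commission's strategy.} By \eqref{eq:saddle} and \eqref{eq:pstable}, we have $\|p-p^*\|_1\le CLJ^{3/4}$. Lemma~\ref{lem:structure} then gives
\[
A:=\sum_jp_j(1-p_j)\ge cJ .
\]
The Commission draws independent Bernoulli variables $y_j^0$ with means $p_j$. It sets $\Delta=\sum_jy_j^0-K$ and $k=-\Delta-b$, where $b=C_1L^2J^{1/4}$. It then redraws each station with probability $s=|k|/A$, using the mean
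\[
p_j+\operatorname{sign}(k)\,p_j(1-p_j)\in[0,1].
\]
If $s>1$ or more than $K$ stations are selected, it uses a fixed deployment instead. Spare inspectors are placed arbitrarily.

Fix a feasible $z$, and let $N$ be the first-stage score minus $m(z,p)$. Outside an event of probability $O(1/J)$, we have $|N|,|\Delta|\le L\sqrt J$ and $s\le CL/\sqrt J$, and Lemma~\ref{lem:redraw} holds for the Commission with error $O(L^2J^{1/4})$. The number of selected stations is then $K-s\Delta-b+O(L^2J^{1/4})$, which is at most $K$ if $C_1$ is large enough. The score is at most
\[
m(z,p)+N+\hat x\Delta+O(L^2J^{1/4}),\qquad \hat x:=\frac1A\sum_jp_j(1-p_j)r_j(z_j)\in[0,1].
\]

The variable $N+\hat x\Delta$ is a sum of independent, bounded, centered terms. Its variance is $\omega^2=\sum_j\nu_j(z_j,p_j,\hat x)\ge cJ$. The weighted mean $\hat x$ minimizes this sum over its last argument, and $\nu_j$ is Lipschitz in its second argument. Therefore
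\[
\omega^2\le\sum_j\nu_j(z_j,p_j,x)\le\psi_x(z)+CLJ^{3/4}.
\]
By \eqref{eq:saddle}, $(M-m(z,p))/\omega\ge t-O(L^2J^{-1/4})$. The Berry--Esseen theorem now bounds the winning probability of $z$ by $\Phi(-t)+O(L^2J^{-1/4})$.
\end{proof}

\subsection{The value for all quotas}

When the stuffer's relaxed plan is essentially unique, the value has a closed form on both sides of $U$. Either of the following assumptions suffices. The first is a uniform version of the approximation made in \cite{Shah}.

\begin{assumption}[Concavity]\label{as:concave}
Every $f_j$ is concave on $[0,\infty)$, and $g_j''\ge1/B$.
\end{assumption}

\begin{assumption}[No Ties]\label{as:ties}
Station $j$ has a type $\tau_j$ in a fixed compact metric space. Its data $w_\tau$, $f_\tau(z)$ and $g_\tau(z)$ are jointly continuous in $(\tau,z)$. The empirical law of the types converges weakly to a law $\pi$ as $J\to\infty$. Let $Z_\tau(\theta)$ be the set of maximizers of $\theta r_\tau-g_\tau$.
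\begin{enumerate}
\item For $\pi$-almost every $\tau$, we have $|Z_\tau(\theta)|\le2$ for all $\theta>0$.
\item For each $\theta>0$, we have $|Z_\tau(\theta)|=1$ for $\pi$-almost every $\tau$.
\end{enumerate}
\end{assumption}

Conditions 1 and 2 hold for Gaussian margins $\mathcal N(\mu,\varsigma^2)$ and costs $\kappa z^2$, provided that under $\pi$ the law of $\kappa$ given $(w,\mu,\varsigma)$ has no atoms. Indeed, the derivative of $\log(r'/g')$ is $-(\mu+z)/\varsigma^2-1/z$, which vanishes at most twice. So $\theta r-g$ has at most three critical points. Zero is not a maximizer, and three interior maximizers would require five critical points. This gives Condition 1. The maximizers are monotone in $\theta/\kappa$, so they are unique for all but countably many values of this ratio. This gives Condition 2.

We measure the distance of a plan from equilibrium by
\[
d(\alpha):=\sum_jp_j^*|r_j(\alpha_j)-\ell|+|\psi(\alpha)-\sigma^2| .
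\]

\begin{lemma}\label{lem:stable}
Under Assumptions~\ref{as:smooth} and~\ref{as:concave}, every feasible plan satisfies $d(\alpha)\le C\sqrt{JR(\alpha)}$. Under Assumption~\ref{as:smooth} and either of Assumptions~\ref{as:concave} and~\ref{as:ties}, every sequence of feasible plans with $U-u(\alpha)=o(J)$ satisfies $d(\alpha)=o(J)$.
\end{lemma}

\begin{theorem}[\textbf{Closed Form}]\label{thm:all}
Under Assumption~\ref{as:smooth}, the quantity
\[
\sup_M\Big|V(M)-\Phi\Big(\frac{U-M}{\sigma}\Big)\Big|
\]
is $O(J^{-1/6}\log J)$ if Assumption~\ref{as:concave} holds, and tends to zero if Assumption~\ref{as:ties} holds.
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:lower} with $\alpha^0=\alpha^*$. For the upper bound, apply Theorem~\ref{thm:eq} to $P_A$ as in the proof of Theorem~\ref{thm:clt}, with $\rho=J^{-1/6}$. That theorem needs bounded costs only for the player who uses it. It remains to bound $\varepsilon^+(\rho)$.

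Let $(\gamma,k)$ be one of the four pairs $(\gamma_i,k_i)$. By the minimax theorem there is a feasible $\alpha$ with
\[
U^+(\gamma,k)=\min_{\sum_jp_j\le K+k}m(\alpha,p)+\gamma(\psi(\alpha)-\sigma^2)+\ell k .
\]
The minimum is at most $u(\alpha)+|k|$. Since $U^+\ge U$, it follows that $U-u(\alpha)\le C\rho J=o(J)$. The vector $p=(1+k/K)p^*$ lies in $[0,1]^J$ by Lemma~\ref{lem:structure}. Substituting it and using \eqref{eq:gap1} gives
\begin{align*}
U^+(\gamma,k)&\le m(\alpha,p^*)-\frac kK\sum_jp_j^*(r_j(\alpha_j)-\ell)+\gamma(\psi(\alpha)-\sigma^2)\\
&\le U-R(\alpha)+C\rho\,d(\alpha).
\end{align*}
By Lemma~\ref{lem:stable}, the right side is at most $U+C\rho^2J$ under Assumption~\ref{as:concave}, and at most $U+o(\rho J)$ under Assumption~\ref{as:ties}. So $\varepsilon^+(\rho)$ is $O(\rho)$ in the first case and $o(1)$ in the second.
\end{proof}

\begin{corollary}[\textbf{Square-Root Rule}]\label{cor:sqrt}
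Suppose that Assumption~\ref{as:smooth} and one of Assumptions~\ref{as:concave} and~\ref{as:ties} hold, and that $|U-M|=O(\sqrt J)$. Fix $q\in(0,1)$. The least number of inspectors that holds the value to at most $q$ is
\[
K+\frac{U-M+\sigma\,\Phi^{-1}(1-q)}{\ell}+o(\sqrt J).
\]
\end{corollary}

\section{Numerical Example}

We now show that the relaxed equilibrium strategy is not asymptotically optimal, even under Assumption~\ref{as:concave}. Let $J$ be even, $w_j=1$ and $K=J/2$. Let $f_j(0)=0.1$ at the first half of the stations and $f_j(0)=0.5$ at the second half, with
\[
f_j(z)=1-(1-f_j(0))e^{-z}.
\]
Define $z_j^*$ by $r_j(z_j^*)=0.4$. Take $g_j(z)=z^2r_j'(z_j^*)/(4z_j^*)$ and $G=g(z^*)$. Then $z^*$, $p_j^*=1/2$, $\lambda=1$ and $\ell=0.4$ form a priced equilibrium, with $U=J/2$ and $\sigma^2=0.17J$.

Let $M=J/2+x\sqrt J$ with $x>0$ fixed. This is a simple majority if the rival holds $2x\sqrt J$ further safe seats. By Theorem~\ref{thm:all}, the value tends to $\Phi(-x/\sqrt{0.17})$.

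Against $z^*$, inspecting the first half gives seat probabilities $0.1$ and $0.9$, and standard deviation $0.3\sqrt J$. Inspecting the second half gives probability $0.5$ everywhere, and standard deviation $0.5\sqrt J$. Both replies have mean $J/2$. The first holds $z^*$ to $\Phi(-x/0.3)+o(1)$.

No other pure strategy $z$ closes the gap. By \eqref{eq:gap1}, its means against these two replies average to at most $U-R(z)$. If $R(z)\ge J^{2/3}$, one reply holds $z$ to $o(1)$. Otherwise strong concavity gives $\sum_j(z_j-z_j^*)^2=o(J)$, so the two standard deviations are asymptotically unchanged. The two shortfalls from $M$ add up to at least $2x\sqrt J$. Hence one reply holds $z$ to $\Phi(-x/0.4)+o(1)$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
& $x=0.25$ & $x=0.5$ & $x=0.75$\\ \hline
Relaxed equilibrium $z^*$ (upper bound) & 0.202 & 0.048 & 0.006\\ \hline
Any pure strategy (upper bound) & 0.266 & 0.106 & 0.030\\ \hline
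Algorithm~\ref{alg} (the value) & 0.272 & 0.113 & 0.034\\ \hline
\end{tabular}
\caption{Winning probability that $P_1$ can guarantee as $J\to\infty$, from the formulas in the text.}\label{tab}
\end{table}

Table~\ref{tab} compares the three limits. The stuffer needs no randomization in the expected-payoff game of \cite{Shah}, but here it must randomize.

\section{Discussion and Conclusion}

In a large nondegenerate allocation game, the expected-score relaxation determines the probability of winning through two numbers, $U$ and $\sigma$. Its strategies can be exploited, but a random price on variance repairs them. For ballot stuffing under Assumption~\ref{as:smooth}, we obtained the asymptotic value whenever the Commission is the favorite, and for all quotas under concavity or in the absence of ties.

One regime remains open. If the stuffer is the favorite and neither Assumption~\ref{as:concave} nor Assumption~\ref{as:ties} holds, we have the lower bound \eqref{eq:lower} but no general matching upper bound. We also do not claim that our error rates are optimal, and we have not estimated the constants for parliaments of realistic size. Correlated margins, and the three-party game proposed in \cite{Shah}, are natural next problems.

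\appendix
\section{Technical Appendix}

\subsection{Proof of Lemma~\ref{lem:redraw}}

Given the first stage, $T$ is a sum of independent terms in $[0,B]$. Its mean is $(1-s)T^0+\sum_is_iT(\alpha^i)$. Each term equals its first-stage value with probability at least $1-s$, so its variance is at most $sB^2$. By Bernstein's inequality, the deviation exceeds $BL\sqrt{2sJ}+2BL^2/3$ with probability at most $2e^{-L^2}$. \qed

\subsection{Proof of Corollary~\ref{cor:rep}}

We use the standard sensitivity analysis of linear programs; see \cite{Mills}. In the original game, let $u(\alpha)$ be the minimum of $m(\alpha,\beta)$ over feasible $\beta$. This is a concave piecewise linear function on a polytope. By linear programming duality, each of its maximizers belongs to a priced equilibrium, so $\alpha^*$ is the only one. Thus $u(\alpha)\le U_1-c\|\alpha-\alpha^*\|$. For small $|\gamma|$ it follows that
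\[
U^+(\gamma,0)=\max_{g(\alpha)\le G}\big[u(\alpha)+\gamma(\psi(\alpha)-\sigma_1^2)\big]=U_1 .
\]

The relaxed value is a convex piecewise linear function of the budget of $P_A$, and is finite near $K$. By duality, the negative of any subgradient at $K$ is a price in a priced equilibrium. So this function is affine near $K$ with slope $-\ell$, and $U^+(0,k)=U_1$ for small $|k|$. The same arguments apply to $U^-$.

Hence $\varepsilon^\pm(\rho)=0$ for some fixed $\rho>0$. This remains true after replication: a player uses the same plan in every copy, and only the average of the opponent's plans then matters. Theorem~\ref{thm:clt} applies with $\eta=O(n^{-1/4})$. \qed

\subsection{Proof of Lemma~\ref{lem:structure}}

We begin with a bound that is also used in Theorem~\ref{thm:parl}.

\begin{claim}\label{claim}
Let $F_j$ be differentiable functions on $[0,\infty)$, each with range in an interval of length $2$. Suppose that $F_j'\ge r_j'/(4B)$ for at least $J/(2B)$ stations. If $\alpha$ maximizes $\sum_jF_j(\alpha_j)$ over feasible plans, then every Lagrange multiplier of the budget is at least $c$, and $\alpha$ is supported in $[0,C]$.
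\end{claim}

\begin{proof}
A multiplier $\lambda'\ge0$ exists because the zero plan is strictly feasible. Each $\alpha_j$ is supported on the maximizers of $F_j-\lambda'g_j$. Convexity gives $g_j(z)\ge cz$ for $z\ge1$, so there is a constant $z_0$ with $g_j(z_0)>2B^2$ for all $j$.

If $\lambda'$ were below a small constant, then $F_j-\lambda'g_j$ would be strictly increasing on $[0,z_0]$ for at least $J/(2B)$ stations. These stations alone would cost more than $BJ\ge G$. So $\lambda'\ge c$. On the support, $\lambda'g_j(z)\le F_j(z)-F_j(0)\le2$, which bounds $z$.
\end{proof}

The costs are continuous and grow at least linearly, so the feasible plans of $P_1$ form a weakly compact convex set. The payoff $m$ is continuous and affine in each plan. The minimax theorem gives a saddle point $(\alpha^*,p^*)$. Both budgets are strictly feasible, so the two best-response problems have multipliers $\lambda$ and $\ell$. This is a priced equilibrium.

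Now take any priced equilibrium and write $r_j^*=r_j(\alpha_j^*)$. The saddle condition at station $j$ gives the statement about maximizers in Part 1. It also gives $r_j^*\ge\ell$ if $p_j^*>0$, and $r_j^*\le\ell$ if $p_j^*<1$.

Stuffing a small constant amount everywhere is feasible, so $U-m_0\ge cJ$. On the other hand,
\[
U-m_0=\sum_j(1-p_j^*)r_j^*\le\ell J .
\]
Thus $\ell\ge c$, and so $\sum_jp_j^*=K$. Some $p_j^*$ is positive, which gives $\ell\le1$.

Since $\sum_j(1-p_j^*)\ge J/B$, at least $J/(2B)$ stations have $1-p_j^*\ge1/(2B)$. Claim~\ref{claim} with $F_j=(1-p_j^*)r_j$ gives $\lambda\ge c$ and bounded support. In particular $g(\alpha^*)=G$. Comparing a support point $z$ with zero gives
\[
\lambda g_j(z)\le(1-p_j^*)r_j(z)\le1-p_j^* .
\]
Taking expectations and summing yields $\lambda\le J/G\le B$.

If $p_j^*>0$, some support point has $r_j(z)\ge\ell$. It has $z\ge c$ and hence $g_j(z)\ge c$. The last display then gives $p_j^*\le1-c$. So every $p_j^*$ is less than $1$, and Part 2 follows. \qed

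\subsection{Proof of Lemma~\ref{lem:steer}}

Let $r_j^*=r_j(\alpha_j^*)$ and $I=\{j:r_j^*\ge\ell/2\}$. This set contains every $j$ with $p_j^*>0$. Hence $|I|\ge K$ and $\sum_{j\in I}(1-p_j^*)\ge cJ$.

\emph{Shifting one station.} For $j\in I$, the event $r_j(z)\ge\ell/4$ has probability $q_j\ge\ell/4$ under $\alpha_j^*$. A support point in this event lies in $[c,C]$, so it satisfies $(1-p_j^*)r_j'(z)=\lambda g_j'(z)$. Given a small number $e_j$, move each such point to the $z'$ with
\[
r_j(z')=r_j(z)+e_j/q_j .
\]
Then $|z'-z|\le C|e_j|$. The resulting distribution $\alpha_j$ has $r_j(\alpha_j)=r_j^*+e_j$. By Taylor's theorem,
\[
\lambda\big(g_j(\alpha_j)-g_j(\alpha_j^*)\big)\le(1-p_j^*)e_j+Ce_j^2 .
\]

\emph{Choosing the shifts.} Put $e_j=e_0-\gamma a_j$ for $j\in I$. For $j\notin I$, put $e_j=0$ and $\alpha_j=\alpha_j^*$. Choose $e_0$ so that
\[
\sum_j(1-p_j^*)e_j=\lambda k-C_2\rho^2J .
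\]
If $\rho\le1/C_2$, then $e_0$ and all $e_j$ are $O(\rho)$, with a constant independent of $C_2$. We can therefore fix $C_2$ large enough that $g(\alpha)\le G+k$.

\emph{The guarantee.} For $p\in\mathcal P$ we have $\sum_j(p_j^*-p_j)=0$. Therefore
\[
m(\alpha,p)-U=\sum_j(1-p_j^*)e_j+\sum_j(p_j^*-p_j)(r_j^*+e_j-\ell-e_0).
\]
It suffices to show that each term of the last sum is at least $\gamma a_j(p_j-p_j^*)$. For $j\in I$, the difference is $(p_j^*-p_j)(r_j^*-\ell)$, which is nonnegative by Lemma~\ref{lem:structure}. For $j\notin I$ we have $p_j^*=0$. For small $\rho$ the term is then
\[
p_j(\ell+e_0-r_j^*)\ge p_j\ell/4\ge\gamma a_jp_j .
\]

To obtain \eqref{eq:pstable}, take $a_j=\operatorname{sign}(p_j-p_j^*)$, $\gamma=\rho=J^{-1/4}$ and $k=0$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

Under Assumption~\ref{as:concave}, the functions $(1-p_j^*)r_j-\lambda g_j$ are uniformly strongly concave. So $\alpha_j^*$ is a point $z_j^*$, and $R_j(z)\ge c(z-z_j^*)^2$. The functions $r_j$ and $\nu_j$ are uniformly Lipschitz in $z$. By the Cauchy--Schwarz inequality,
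\[
d(\alpha)\le C\sum_j\E_{\alpha_j}|z-z_j^*|\le C\sqrt{JR(\alpha)} .
\]
Since $R(\alpha)\le U-u(\alpha)$, both assertions follow in this case.

Now let Assumption~\ref{as:ties} hold. It suffices to show that every subsequence has a further subsequence along which $d(\alpha)/J\to0$. Replace the type space by the closure of the types that occur. By Assumption~\ref{as:smooth}, every $r_\tau$ is then strictly increasing, and the $g_\tau$ grow at least linearly, uniformly in $\tau$. Thus $R_j(z)$ is a continuous function of $(\tau_j,p_j^*,\lambda,z)$ for $\lambda\ge c$.

Choose $j$ uniformly at random. The laws of $(\tau_j,p_j^*,\alpha_j^*,\alpha_j)$ are tight, because the budget bounds the average first moments of the two plans. Pass to a subsequence along which this quadruple converges in law to $(\tau,p,\bar\alpha^*,\bar\alpha)$. We may also suppose that $\lambda$, $\ell$ and $\ell_\alpha$ converge, to $\bar\lambda$, $\bar\ell$ and $\ell'$. We have $p\le1-c$ and $\E p\ge1/B$, and $\tau$ has law $\pi$.

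By hypothesis, both \eqref{eq:gap1} and \eqref{eq:gap2} are $o(J)$. Pass to the limit in these relations and in Lemma~\ref{lem:structure}, using the bounded continuous function $\min(1,R_j)$ in place of $R_j$. We obtain three facts.
\begin{enumerate}
\item Almost surely, $\bar\alpha^*$ and $\bar\alpha$ are supported on $Z_\tau((1-p)/\bar\lambda)$.
\item Almost surely on $\{p>0\}$, we have $r_\tau(\bar\alpha^*)=\bar\ell$ and $r_\tau(\bar\alpha)=\ell'$.
\item $\E\big[(1-p)(r_\tau(\bar\alpha)-r_\tau(\bar\alpha^*))\big]=0$.
\end{enumerate}

The set $Z_\tau(1/\bar\lambda)$ is almost surely a single point, so $\bar\alpha=\bar\alpha^*$ on $\{p=0\}$. Facts 2 and 3 then force $\ell'=\bar\ell$. On $\{p>0\}$, the two distributions live on the same set of at most two points, and they give the strictly increasing function $r_\tau$ the same mean. So they agree there as well. Both terms of $d(\alpha)/J$ therefore tend to zero. \qed

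\subsection{Proof of Corollary~\ref{cor:sqrt}}

Let $k=O(\sqrt J)$ be an integer, and use primes for the game with $K+k$ inspectors. Its relaxed value is $U'=U^+(0,k)-\ell k$. The function $k\mapsto U^+(0,k)-U$ is convex, nonnegative and zero at the origin. With $\rho=J^{-1/6}$, it is therefore at most $|k|\varepsilon^+(\rho)$. This is $o(\sqrt J)$ by the proof of Theorem~\ref{thm:all}. Thus
\[
U'=U-\ell k+o(\sqrt J).
\]

Let $(\alpha',p',\lambda',\ell')$ be a priced equilibrium of the new game. Then $u(\alpha')\ge U-O(\sqrt J)$, so $d(\alpha')=o(J)$ by Lemma~\ref{lem:stable}. There is a point $p\in\mathcal P$ with $\|p-p'\|_1=|k|$, and it holds every feasible plan to $U+O(\sqrt J)$. So $\|p'-p^*\|_1=o(J)$ by \eqref{eq:pstable}. By Lemma~\ref{lem:structure},
\[
(K+k)|\ell'-\ell|=\sum_jp_j'|r_j(\alpha_j')-\ell|=o(J).
\]
Consequently
\[
\sigma'^2=\sum_j\nu_j(\alpha_j',p_j',\ell')=\psi(\alpha')+o(J)=\sigma^2+o(J).
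\]

Theorem~\ref{thm:all} now gives $V'(M)=\Phi((U-\ell k-M)/\sigma)+o(1)$. The value is nonincreasing in the number of inspectors. The result follows by solving $\Phi((U-\ell k-M)/\sigma)=q$ for $k$. \qed

\end{document}
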